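# LOGISTIC ADDITIVE PARTIAL LINEAR MODELS WITH A STRONG SIGNAL

Claude

*Autonomous unpublished manuscript*

This paper asks whether a stronger signal makes a logistic additive partial linear model easier to estimate. The logit is multiplied by a factor $\tau$ that may grow with the sample size $n$, and all effects are measured relative to that of a dummy covariate. We assume a fixed number of components of Sobolev smoothness $d\ge2$, strict monotonicity of up to three of them, an overlap condition, and $\tau\le n^t$ with $t<(2d-1)/(4d+1)$. We find the minimax rate for the components up to constants and attain it with a penalized spline estimator. With three or more components, or a continuous linear index, the squared error is of order $(n\tau)^{-2d/(2d+1)}$. With two components and finitely supported linear covariates, the rate depends on how well the ratios of the linear coefficients can be approximated by rationals. Rational ratios add a term $\tau/n$, so that a stronger signal eventually hurts. One badly approximable ratio gives a plateau at $(\log n)/n$, and three jointly badly approximable ratios restore the rate of the continuous case.

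## 1. INTRODUCTION

Generalized additive partial linear models (GAPLM) relate a discrete response to a sum of smooth functions and a linear index. A common specification assigns the continuous covariates to the smooth part and the discrete ones to the linear part. For components of smoothness $d$, Stone (1986) obtained the squared error rate $n^{-2d/(2d+1)}$ in generalized additive models; see also Horowitz and Mammen (2004). Wang, Liu, Liang, and Carroll (2011) treated the GAPLM by polynomial splines, and Lian and Liang (2013) studied the oracle property with high-dimensional covariates.

For a binary response, this theory keeps the success probability away from zero and one. The simulation of Lian and Liang (2013) is far from that situation. Its coefficients lie between 5 and 10 and its components have amplitudes 6 and 8, so the logits run into the tens. Such a design favors classification, but it is not clear that it favors estimation of the components. Lian and Liang also consider a design matrix whose smallest eigenvalue vanishes and leave its rate open. Guo and Zhang (2022) bound such eigenvalues for unweighted additive designs. A strong signal causes a decay of a different origin, through the likelihood weights.

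Strong signals are well understood in parametric logistic regression with Gaussian covariates. Candès and Sur (2020) determined how they affect existence of the maximum likelihood estimator. Kuchelmeister and van de Geer (2023), Hsu and Mazumdar (2024), and Chardon, Lerasle, and Mourtada (2024) gave finite-sample results. When the coefficient vector has norm $\tau$, its direction can be estimated with squared error proportional to $1/(n\tau)$, up to logarithmic factors, until the data are nearly separated. Thus a stronger signal helps. In nonparametric problems, low noise likewise helps in estimating the decision boundary (Mammen and Tsybakov, 1999). The boundary of an additive model, however, need not determine its components. We know of no minimax theory for the components as the signal grows.

We develop such a theory for models with monotone leading components, under an overlap condition and a polynomial bound on $\tau$. The parametric pattern persists when there are three or more components. It can fail when there are two components and the other covariates are discrete. In that case certain periodic deformations of the components leave the decision boundary almost unchanged, and the arithmetic of the linear coefficients decides which ones. We give one formula for the minimax rate at every admissible coefficient vector, and an estimator that attains it without knowing the coefficient ratios.

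Several ideas have precedents in other problems. D'Haultfœuille and Février (2015) used incommensurate shifts to identify a triangular model with a discrete instrument. Small divisors for commuting shifts are classical in dynamics (Moser, 1990). Johnstone and Raimondo (2004) showed that Diophantine approximation governs boxcar deconvolution, where the operator is known and linear. Here the shifts act in a coordinate that is itself the unknown function. The form of our rate is familiar from estimation over ellipsoids (Pinsker, 1980), and our likelihood expansion is in the tradition of Portnoy (1988).

Section 2 describes the model and gives the information bound, the minimax lower bound, and the estimator. Section 3 evaluates the rate for dummy covariates, and Section 4 concludes. Proofs are in the Appendix.

## 2. ESTIMATION METHODS AND ASYMPTOTICS

We observe $n$ independent copies of $(Y,U)$. Here $Y\in\{0,1\}$ and $U=(W,D,X)$, with $W\in[0,1]^s$, $D\in\{0,1\}$, and $X\in R^k$. The integers $s\ge2$ and $k\ge0$ are fixed. The model is

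$$\operatorname{logit}P(Y=1|U)=\tau m(U),\qquad m(U)=\mu+\sum_{j=1}^s\alpha_j(W_j)+D+X^{\mathrm T}\theta, \tag{1}$$

where $\int_0^1\alpha_j=0$ and $\tau=\tau_n\ge1$. Thus $\tau$ is the coefficient of $D$, and $\alpha_j$ and $\theta$ are the other effects in units of that coefficient. Write

$$N=n\tau,\qquad Z=\sum_{j\ge3}\alpha_j(W_j)+X^{\mathrm T}\theta .$$

Let $I=[u_0,u_1]$ be the range of $\alpha_1$ and $J=[v_0,v_1]$ the range of $-\mu-\alpha_2$. We use $\|\cdot\|$ for $L_2$ norms and $H^d$ for the Sobolev space of integer order $d\ge2$. The distance from $x$ to the nearest integer is $[\![x]\!]$, and for a vector we take the maximum over coordinates.

Fix $0<\eta<1/4$. Our assumptions are as follows.

(A1) The conditional density of $(W,D)$ given $X$ lies between $\eta$ and $1/\eta$. The norms of $X$ and $\theta$ are at most $1/\eta$, and the eigenvalues of $\operatorname{Cov}(X)$ are at least $\eta$.

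(A2) One of two cases holds. In the *discrete case*, $s=2$ and each support point of $X$ has probability at least $\eta$; this includes $k=0$. In the *continuous case*, either $s\ge3$ or $X^{\mathrm T}\theta$ has a density bounded by $1/\eta$.

(A3) $\|\alpha_j\|_{H^d}\le1/\eta$ for all $j$, and $|\alpha_j'|\ge\eta$ for $j\le\min(s,3)$.

(A4) For every $z$ in the support of $Z$ and both values of $D$, the interval $I\cap(J-D-z)$ has length at least $2+\eta$. With probability at least $\eta$, both $v_0-u_0-Z$ and $v_1-u_1-Z$ lie in $[\eta,1-\eta]$.

Assumption (A4) is the overlap condition. Its first part makes the boundary $\{m=0\}$ long relative to the effect of $D$. Its second part ensures that every value of $W_1$ and $W_2$ occurs on the boundary. Some condition of this kind is needed, because the information about a component is exponentially small in $\tau$ at values that stay away from the boundary. For example, (A3) and (A4) hold for small $\eta$ if $s=2$, $\alpha_1(w)=-\alpha_2(w)=10w-5$, $\mu=-1/2$, $|X^{\mathrm T}\theta|\le5$, and $P(X=0)>0$.

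Fix a design and a $\theta$ that satisfy (A1) and (A2). Let $\mathcal M_\theta$ be the set of indexes $m$ with this $\theta$ that satisfy (A3) and (A4). Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $\eta,d,s,k$.

### 2.1. Information and the Minimax Lower Bound

Let $\rho(x)=e^x/(1+e^x)^2$. Consider a perturbation

$$h=h_0+\sum_{j=1}^sh_j(W_j)+\gamma D+X^{\mathrm T}b,\qquad h_j\in L_2,\quad \int_0^1h_j=0,$$

and define

$$\mathcal I(h)=\tau E\{\rho(\tau m)h^2\}.$$

The Fisher information of the sample in direction $h$ is $N\mathcal I(h)$. Put $\tilde h=h-\gamma m$, with components $\tilde h_j=h_j-\gamma\alpha_j$ and $\tilde b=b-\gamma\theta$. After renormalizing the coefficient of $D$ to one, $m+h$ becomes $m+\tilde h/(1+\gamma)$.

For integers $l\ne0$, set $\lambda_l=1$ in the continuous case. In the discrete case, set

$$\lambda_l=\max_{x,x'}[\![l(x-x')^{\mathrm T}\theta]\!]^2+\min(1,l^2/\tau^2), \tag{2}$$

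where $x,x'$ range over the support of $X$.

THEOREM 1. *Under Assumptions (A1)–(A4), for every $\tau\ge1$,*

$$\inf_h\frac{\mathcal I(h)}{\sum_j\|\tilde h_j\|^2}\asymp\inf_{l\ge1}\lambda_l,$$

*where the infimum is over $h$ for which the denominator is positive.*

To see where (2) comes from, use the coordinates $u=\alpha_1(W_1)$ and $v=-\mu-\alpha_2(W_2)$. The boundary consists of the lines $v=u+D+Z$. Adding the same wave of integer frequency $l$ to both coordinates leaves the lines $v=u$ and $v=u+1$ in place. A line shifted by $z$ detects the wave with strength $[\![lz]\!]$. The layer of width $1/\tau$ around the boundary, where the response is still random, detects it with strength $\min(1,l/\tau)$.

Define

$$V(L)=\frac1N\sum_{l=1}^L\frac1{\lambda_l},\qquad R_n=\min_{L\ge1}\{L^{-2d}+V(L)\}. \tag{3}$$

Our rate results use the growth condition

$$1\le\tau\le n^t\quad\text{for some fixed }t<\frac{2d-1}{4d+1}. \tag{4}$$

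THEOREM 2. *Suppose that (A1) and (A2) hold, and that some $m^\circ\in\mathcal M_\theta$ satisfies (A3) and (A4) with $2\eta$ in place of $\eta$.*

*(i) Under (4), there is a $c>0$ such that, for all large $n$,*

$$\inf_{\hat\alpha_1}\sup_{m\in\mathcal M_\theta}P\big(\|\hat\alpha_1-\alpha_1\|^2\ge cR_n\big)\ge c .$$

*(ii) In the discrete case, suppose that for some integer $q\ge1$ all the numbers $q(x-x')^{\mathrm T}\theta$ are integers. Then, for every $n$ and every $\tau\ge1$, the same bound holds with $\min(1,\tau/n)$ in place of $R_n$ and with $c$ depending also on $q$.*

The estimators in Theorem 2 may use $\tau$ and $\theta$. Part (ii) always applies when $s=2$ and $D$ is the only linear covariate. It rules out uniformly consistent estimation once $\tau$ is of order $n$.

### 2.2. Penalized Spline Estimator

Let $\mathcal S$ be the space of functions $f=f_0+\sum_jf_j(W_j)+f_DD+X^{\mathrm T}f_X$. Each $f_j$ is a spline of degree $d$ with integral zero, on $K=\lceil(N\log n)^{1/(2d)}\rceil$ equal subintervals. We first compute

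$$\hat f=\arg\min_{f\in\mathcal S}\ \sum_{i=1}^n\big[\log\{1+e^{f(U_i)}\}-Y_if(U_i)\big]+\frac1{2\tau^2}\sum_{j=1}^s\|f_j^{(d)}\|^2, \tag{5}$$

and set $\hat\theta=\hat f_X/\hat f_D$.

This fit is deliberately undersmoothed, so we smooth it once more. Let $\hat V$ be $V$ computed from $\hat\theta$ and the observed support of $X$. Let $\hat L$ be the largest power of two with $\hat V(\hat L)\le\hat L^{-2d}$. Write $\Pi_L$ for the $L_2$ projection onto piecewise polynomials of degree $d-1$ on $L$ equal subintervals. The final estimator is

$$\hat\alpha_j=\Pi_{\hat L}\hat f_j/\hat f_D .$$

If any step is undefined, we set the estimates to zero. The procedure uses $\tau$ only in its tuning parameters.

THEOREM 3. *Under Assumptions (A1)–(A4) and condition (4),*

$$\sum_{j=1}^s\|\hat\alpha_j-\alpha_j\|^2=O_P(R_n),\qquad \|\hat\theta-\theta\|^2=O_P\{(n\tau)^{-1}\},$$

*uniformly in $\theta$ and $m\in\mathcal M_\theta$.*

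By Theorems 2 and 3, $R_n$ is the minimax rate. In the continuous case it has the order of

$$r_n=(n\tau)^{-2d/(2d+1)},$$

so the signal acts as a multiplier of the sample size. The bound for $\hat\theta$ improves with $\tau$ in both cases. Only the nonparametric components are sensitive to arithmetic.

## 3. RATES FOR DUMMY COVARIATES

A vector $\theta\in R^k$ is *badly approximable* if $\inf_{l\ge1}l^{1/k}[\![l\theta]\!]>0$. Such vectors are dense for every $k$, and quadratic irrationals are examples for $k=1$. Almost every $\theta$ satisfies the same condition with $1/k$ replaced by any larger exponent (Schmidt, 1980).

COROLLARY 1. *Consider the discrete case, with $X\in\{0,1\}^k$ having a support that contains zero and the unit vectors. Fix $\theta$, and let $\tau=n^t$ with $0\le t<(2d-1)/(4d+1)$. The following hold with constants that may depend on $\theta$ and $t$.*

*(i) If $k=0$ or $\theta$ has rational coordinates, then $\inf_l\lambda_l\asymp\tau^{-2}$ and $R_n\asymp r_n+\tau/n$.*

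*(ii) If $\theta$ is badly approximable, then $\inf_l\lambda_l\asymp\tau^{-2/(k+1)}$, and $R_n$ has the order shown in Table 1.*

*(iii) The entries of Table 1 are lower bounds on the order of $R_n$ for every $\theta$. For almost every $\theta$, they are sharp up to a factor $n^{o(1)}$.*

TABLE 1. Order of $R_n$ for badly approximable $\theta$, with $k$ dummies besides $D$

| $k$ | Range of $t$ | $R_n$ |
|---|---|---|
| $1$ | $t<1/(2d)$ | $r_n$ |
| $1$ | $1/(2d)\le t<1/d$ | $(\log n)/n$ |
| $1$ | $t\ge1/d$ | $(n\tau)^{-d/(d+1)}$ |
| $2$ | $t\le1/(2d)$ | $r_n$ |
| $2$ | $t>1/(2d)$ | $\{(\log n)/(n\tau)\}^{2d/(2d+1)}$ |
| $\ge3$ | all $t$ | $r_n$ |

The third row is compatible with (4) when $d\ge3$.

In case (i), the best signal strength is $\tau\asymp n^{1/(4d+1)}$, which gives the rate $n^{-4d/(4d+1)}$. Once $\tau\gg n^{1/(2d+1)}$, the rate is worse than with a bounded signal.

As an illustration, take $d=3$. A bounded signal gives the squared error $n^{-6/7}$. At $\tau=n^{1/3}$, this becomes $n^{-2/3}$ for rational $\theta$, $n^{-1}$ for a single badly approximable ratio, and $n^{-8/7}$ in the continuous case.

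At a given sample size there is no discontinuity in $\theta$. By (2), moving $\theta$ by $O(1/\tau)$ changes $R_n$ by at most a constant factor. In particular, the loss in case (i) also occurs when $\theta$ lies within $1/\tau$ of a fixed rational vector. An example is two dummies with nearly equal effects.

## 4. CONCLUDING REMARKS

We have determined how the strength of the signal affects estimation in a class of logistic GAPLM. A third component or a continuous linear index makes a strong signal useful throughout the range (4). With two components and discrete covariates, its value depends on the linear coefficients through (2). The lower bounds also hold in any high-dimensional model that contains (1), since they already apply to an oracle that knows the relevant covariates.

The results have limits. The upper bound is proved only under (4), and its tuning uses $\tau$ and $d$. The monotonicity assumption excludes the trigonometric components in the simulation of Lian and Liang (2013). We have not studied whether their selection procedure can attain $R_n$, and we report no simulations.

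## APPENDIX

### A.1. Preliminary Results

Write $\mathbf e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $G=1+\tau|m|$. We use four elementary facts.

First, $m$ has a bounded density conditionally on $X$ and any one $W_j$, as is seen by integrating over $W_1$ or $W_2$. Since $\rho(x)\asymp e^{-|x|}$,

$$\tau E(G^2e^{-\tau|m|/2})\lesssim1,\qquad \mathcal I(m)\lesssim\tau^{-2},\qquad \mathcal I\{f(W_j)\}\lesssim\|f\|^2,\qquad \mathcal I(X^{\mathrm T}b)\lesssim\|b\|^2. \tag{A.1}$$

Also $\mathcal I(1)\gtrsim1$ by (A4).

Second, for $z,z'$ in the support of $Z$,

$$\lambda_l\asymp1-|E\mathbf e(lZ)|^2+\min(1,l^2/\tau^2),\qquad [\![l(z-z')]\!]\lesssim\lambda_l^{1/2}. \tag{A.2}$$

Indeed, $1-|E\mathbf e(lZ)|^2\asymp E[\![l(Z-Z')]\!]^2$ for an independent copy $Z'$. This settles the discrete case. In the continuous case, $Z-Z'$ has a bounded density and bounded support. Hence $P([\![l(Z-Z')]\!]\le\epsilon)\lesssim\epsilon$, and the expectation is bounded below.

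Third, for $j=1,2$, composition with $\alpha_j$ or its inverse is bounded on $L_2$ and on $H^d$. This follows from (A3), the chain rule, and $H^1\subset L_\infty$.

Fourth, the Kullback–Leibler divergence between Bernoulli laws with logits $x$ and $x'$ is at most $(x-x')^2$ times the maximum of $\rho$ between them.

The main step is the following decomposition.

LEMMA A.1. *Under (A1)–(A4), for every $h$ and $j=1,2$, we can write*

$$\tilde h_j=c_{j0}+\sum_{l\ne0}c_{jl}\mathbf e(l\alpha_j)+\delta_j$$

*in such a way that*

$$\sum_{j\le2}\Big(\|\delta_j\|^2+\sum_{l\ne0}\lambda_l|c_{jl}|^2\Big)+\sum_{j\ge3}\|\tilde h_j\|^2+\|\tilde b\|^2+\frac{\gamma^2}{\tau^2}\lesssim\mathcal I(h). \tag{A.3}$$

*If $\tilde h_1\in H^d$, then also $\sum_{l\ne0}l^{2d}|c_{jl}|^2\lesssim\|\tilde h_1\|_{H^d}^2$ for $j=1,2$.*

**Proof.** Let $T=(W_3,\dots,W_s,X)$. In the coordinates $u=\alpha_1(W_1)$ and $v=-\mu-\alpha_2(W_2)$,

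$$m=u-v+D+Z,\qquad h=\phi(u)-\psi(v)+\gamma D+\chi(T),$$

where $\chi=\sum_{j\ge3}h_j+X^{\mathrm T}b$. Write $\mathcal I=\mathcal I(h)$ and

$$\mathcal I_{D,T}=\tau\int_I\int_Je^{-\tau|u-v+D+Z|}h^2\,dv\,du .$$

By (A1) and (A3), $\mathcal I\asymp E(\mathcal I_{0,T}+\mathcal I_{1,T})$.

The event in (A4) has probability at least $\eta$. We may therefore fix a value $T_0$ in it, with corresponding $Z=z_0$, such that $\mathcal I_{0,T_0}+\mathcal I_{1,T_0}\lesssim\mathcal I$. Both $I$ and $J$ have length at least 2. Hence every $u\in I$ has a $D$ with $u+D+z_0\in[v_0+\eta,v_1-\eta]$. Likewise, every $v\in J$ has a $D$ with $v-D-z_0\in[u_0+\eta,u_1-\eta]$.

*Step 1.* Let $\Delta_r\phi(u)=\phi(u+r)-\phi(u)$, defined when both points lie in $I$, and define $\Delta_r\psi$ similarly. We claim that

$$\|\Delta_r\phi\|^2+\|\Delta_r\psi\|^2\lesssim(1+\tau|r|)^2\mathcal I. \tag{A.4}$$

Suppose $|r|\le1/\tau$. Given $u$, choose $D$ as above and take $T=T_0$. Then $\Delta_r\phi(u)=h(u+r,v)-h(u,v)$ for every $v$. Square this identity and average over $|v-u-D-z_0|\le\eta/\tau$. These $v$ belong to $J$, and $\tau|m|\le2$ at both points. Integration over $u$ gives the bound for $\phi$. The argument for $\psi$ is symmetric. A longer shift is a sum of $\lceil\tau|r|\rceil$ short ones, which proves (A.4).

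*Step 2.* Let $g_{D,T}(u)=h(u,u+D+Z,D,T)$, defined on $I\cap(J-D-Z)$. With $v=u+D+Z$, we have $g_{D,T}(u)=h(u,v+r,D,T)+\Delta_r\psi(v)$. The set of $|r|\le1/\tau$ with $v+r\in J$ has measure at least $1/\tau$. Averaging over it and using (A.4) gives

$$\|g_{D,T}\|^2\lesssim\mathcal I_{D,T}+\mathcal I. \tag{A.5}$$

*Step 3.* For $u\in[u_0,u_1-1]$, the point $u+1+z_0$ lies in $J$, and

$$g_{0,T_0}(u+1)-g_{1,T_0}(u)=\Delta_1\phi(u)-\gamma .$$

Hence $\|\Delta_1\phi-\gamma\|^2\lesssim\mathcal I$. Together with (A.4), this gives $\gamma^2\lesssim\tau^2\mathcal I$, and then (A.1) gives $\mathcal I(\tilde h)\lesssim\mathcal I(h)$. We may therefore replace $h$ by $\tilde h$, choosing $T_0$ anew, and assume $\gamma=0$. In particular, $\|\Delta_1\phi\|^2\lesssim\mathcal I$.

*Step 4.* Take a translate $\zeta\ge0$ of a fixed smooth function, supported in $[u_0,u_0+2]$, with $\sum_{a\in\mathbb Z}\zeta(u+a)=1$. The function

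$$\phi^\circ(u)=\sum_{a\in\mathbb Z}\zeta(u+a)\phi(u+a)=\sum_l\phi_l\mathbf e(lu)$$

has period one. On $I$, the difference $\phi^\circ-\phi$ equals $\sum_a\zeta(u+a)\Delta_a\phi(u)$. Since $I$ has bounded length, Step 3 yields

$$\|\phi-\phi^\circ\|^2_{L_2(I)}\lesssim\mathcal I. \tag{A.6}$$

Smoothness of $\zeta$ gives $\sum_l l^{2d}|\phi_l|^2\lesssim\|\phi\|^2_{H^d(I)}$.

The two lines corresponding to $T_0$ cover $J$. Thus (A.5), (A.6), and periodicity give

$$\|\psi-\phi^\circ(\cdot-z_0)-\chi(T_0)\|^2_{L_2(J)}\lesssim\mathcal I. \tag{A.7}$$

Equations (A.6) and (A.7) provide the decompositions, with $|c_{jl}|=|\phi_l|$ for $l\neq0$ and $\|\delta_j\|^2\lesssim\mathcal I$.

*Step 5.* For any $T$, the domain of $g_{0,T}$ contains a unit interval. Substitute (A.6) and (A.7) in (A.5) on that interval. Parseval's identity gives

$$\{\chi(T)-\chi(T_0)\}^2+\sum_{l\ne0}|\phi_l|^2|1-\mathbf e(l(Z-z_0))|^2\lesssim\mathcal I_{0,T}+\mathcal I .$$

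Take expectations. A mean square about a constant is at least the variance, so

$$\operatorname{Var}\chi(T)+\sum_{l\ne0}|\phi_l|^2\{1-|E\mathbf e(lZ)|^2\}\lesssim\mathcal I .$$

By (A1), $\operatorname{Var}\chi(T)\gtrsim\sum_{j\ge3}\|h_j\|^2+\|b\|^2$.

Finally, (A.4) and (A.6) on $[u_0,u_0+2]$ give $\sum_l|\phi_l|^2|1-\mathbf e(lr)|^2\lesssim\mathcal I$ for $0\le r\le1/\tau$. Averaging over $r$ gives $\sum_l|\phi_l|^2\min(1,l^2/\tau^2)\lesssim\mathcal I$. Now (A.3) follows from (A.2). ∎

The components have integral zero, and $\lambda_l\le2$. Hence the lemma implies

$$\sum_j\|\tilde h_j\|^2\lesssim\mathcal I(h)\big/\inf_l\lambda_l\le\tau^2\mathcal I(h). \tag{A.8}$$

LEMMA A.2. *Under (A1)–(A4), if $m\in\mathcal S$, then $|h(U)|\lesssim G\{(K+\tau)\mathcal I(h)\}^{1/2}$ for all $h\in\mathcal S$.*

**Proof.** In the continuous case, (A.3) and (A.8) bound all $\|\tilde h_j\|$ and $\|\tilde b\|$ by a multiple of $\mathcal I(h)^{1/2}$. The constant term of $\tilde h$ satisfies the same bound, by (A.1) and $\mathcal I(1)\gtrsim1$. Splines satisfy $\|\tilde h_j\|_\infty\lesssim K^{1/2}\|\tilde h_j\|$. Also $|\gamma m|\lesssim G\mathcal I(h)^{1/2}$. The result follows.

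In the discrete case, put $B=\{(K+\tau)\mathcal I(h)\}^{1/2}$ and use the notation of the previous proof, for the original $h$. Let $A\subset I$ be an interval of length at most $1/\tau$, and let $A^+$ be its $1/\tau$-neighborhood in $I$. By (A.4), $\int_{A^+}(\phi-\bar\phi)^2\lesssim\mathcal I(h)$, where $\bar\phi$ is the mean over $A^+$.

Each point of $A$ lies in a subinterval of $A^+$, of length $\gtrsim(K+\tau)^{-1}$, on which $\phi$ is a polynomial in $w$ of degree at most $d$. Equivalence of norms for polynomials gives $|\phi-\bar\phi|\lesssim B$ on $A$. Consequently

$$|\phi(u)-\phi(u')|\lesssim B(1+\tau|u-u'|),$$

and the same holds for $\psi$.

Every value of $T$ has probability at least $\eta$, so (A.5) gives $\|g_{D,T}\|^2\lesssim\mathcal I(h)$. The function $g_{D,T}$ varies by $O(B)$ over distances $1/\tau$. Thus $\|g_{D,T}\|_\infty\lesssim B+\{\tau\mathcal I(h)\}^{1/2}\lesssim B$. Every $(u,v)\in I\times J$ is within distance $|m|$ of a point of $I\times J$ on the line $m=0$. Hence $|h|\lesssim BG$. ∎

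Let $\mathcal P(g,h)=\sum_j\int g_j^{(d)}h_j^{(d)}$. Equip $\mathcal S$ with the inner product

$$\langle g,h\rangle=n\tau^2E\{\rho(\tau m)gh\}+\mathcal P(g,h),$$

whose norm satisfies $\|h\|_*^2=N\mathcal I(h)+\mathcal P(h,h)$. Let $\varepsilon_i=Y_i-E(Y_i|U_i)$, and define $\xi\in\mathcal S$ by

$$\langle\xi,g\rangle=\tau\sum_i\varepsilon_ig(U_i)\qquad\text{for all }g\in\mathcal S .$$

Then

$$E\langle\xi,g\rangle^2\le\|g\|_*^2,\qquad E\|\xi\|_*^2\le\dim\mathcal S\lesssim K. \tag{A.9}$$

PROPOSITION A.1. *Suppose that (A1)–(A4) and (4) hold and $m\in\mathcal S$. With probability tending to one, (5) has a unique solution $\hat f=\tau(m+\hat h)$, and $\|\hat h-\xi\|_*=O_P(1)$.*

**Proof.** By Lemma A.2,

$$\tau|g(U_i)|\le\kappa G_i\|g\|_*,\qquad \kappa=C\{\tau(K+\tau)/n\}^{1/2}.$$

Condition (4) implies that $K\tau^2/n$ and $K^2\tau/n$ decay polynomially. The second claim uses $(2d-1)/(4d+1)\le(d-1)/(d+1)$ for $d\ge2$. Thus $\kappa K^{1/2}\log^2n\to0$.

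Let $F(h)$ be the objective in (5) at $f=\tau(m+h)$. Its Hessian is

$$H_h(g,g)=\tau^2\sum_i\rho\{\tau(m+h)(U_i)\}g(U_i)^2+\mathcal P(g,g),$$

and $EH_0$ is the identity for $\langle\cdot,\cdot\rangle$.

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Take independent positive semidefinite $M\times M$ matrices of norm at most $\beta$, whose means sum to at most the identity. Their sum deviates from its mean by $O_P\{(\beta\log M)^{1/2}+\beta\log M\}$ in operator norm. Here $\beta\lesssim\kappa^2$, because $\rho(\tau m)G^2$ is bounded. Hence $\|H_0-\mathrm{Id}\|\le\kappa\log n$ with probability tending to one.

Call observation $i$ *near* if $\tau|m(U_i)|\le10\log n$, and *far* otherwise. Suppose that $\tau|h(U_i)|\le\epsilon G_i$ for all $i$, with $\epsilon\le1/\log n$. Since $|(\log\rho)'|\le1$, the weights of near observations in $H_h$ are $1+O(\epsilon\log n)$ times those in $H_0$. The far observations contribute $O(\kappa^2n^{-3})$ to either operator. Therefore

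$$\|H_h-\mathrm{Id}\|\lesssim(\epsilon+\kappa)\log n. \tag{A.10}$$

Next, $\tau\xi(U_i)=\langle\xi,g_i\rangle$ for a design-dependent $g_i$ with $\|g_i\|_*\le\kappa G_i$. Condition on the design. The sum $\langle\xi,g_i\rangle$ has variance at most $2\|g_i\|_*^2$, and its near terms are bounded by $\|g_i\|_*$. Its far terms total at most $\|g_i\|_*\kappa\sum_{a\text{ far}}G_a|\varepsilon_a|$, and the last sum has expectation $O(n^{-8})$. Bernstein's inequality and a union bound give

$$\max_i\tau|\xi(U_i)|/G_i\lesssim\kappa\log n$$

with probability tending to one. Thus (A.10) holds with $\epsilon\asymp\kappa\log n$ on the segment from $0$ to $\xi$, and on the ball $\|h-\xi\|_*\le\log n$.

The derivative of $F$ at $\xi$ is

$$F'(\xi)g=\mathcal P(m,g)+\int_0^1\{H_{x\xi}(\xi,g)-\langle\xi,g\rangle\}\,dx .$$

Its norm is $O(1)+O_P(\kappa K^{1/2}\log^2n)=O_P(1)$, by (A3) and (A.9). On the ball,

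$$F(h)-F(\xi)\ge\|h-\xi\|_*^2/4-O_P(1)\|h-\xi\|_* .$$

The result follows because $F$ is convex, and strictly convex on the ball. ∎

### A.2. Proof of Theorem 1

The lower bound is (A.8). For the upper bound, fix any $z_0$ in the support of $Z$, and let

$$h^{[l]}=\cos(2\pi lu)-\cos\{2\pi l(v-z_0)\}.$$

Since $v-z_0=u+D+(Z-z_0)-m$, (A.2) gives

$$|h^{[l]}|\le2\pi[\![l(Z-z_0)]\!]+\min(2,2\pi l|m|)\lesssim\lambda_l^{1/2}G. \tag{A.11}$$

By (A.1), $\mathcal I(h^{[l]})\lesssim\lambda_l$. This perturbation has $\gamma=0$. Its centered first component has norm bounded below, because $I$ contains a full period. ∎

### A.3. Proof of Theorem 2

Construct $h^{[l]}$ and $G$ from $m^\circ$.

(i) We have $V(1)\le\tau/n\to0$. Let $L\ge2$ be the smallest integer with $V(L)>L^{-2d}$. Then $R_n\le2(L-1)^{-2d}\lesssim L^{-2d}$. Since $V(L-1)\ge(L-1)/(2N)$, we also have $L\lesssim N^{1/(2d+1)}$. Thus $L^2\tau/n\to0$ by (4).

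For a small constant $c_1>0$, set

$$a_l^2=\frac{c_1L^{-2d}}{V(L)N\lambda_l},\qquad m_\omega=m^\circ+\sum_{l=1}^L\omega_la_lh^{[l]},\qquad \omega\in\{-1,1\}^L .$$

Then

$$\sum_la_l^2=c_1L^{-2d},\qquad \sum_ll^{2d}a_l^2\le c_1,\qquad a_l^2\lambda_l\le c_1/N .$$

The first two components and the intercept change by $O(c_1^{1/2})$ in $H^d$, and $Z$ is unchanged. Hence every $m_\omega$ belongs to $\mathcal M_\theta$ if $c_1$ is small.

By (A.11), each term changes the logit by at most $C(c_1\tau/n)^{1/2}G$. All terms together change it by at most $G/4$ for large $n$. If $\omega$ and $\omega'$ differ in one coordinate, the divergence between the two samples is therefore at most

$$Cn\,\frac{c_1\tau}{n}\,E(G^2e^{-\tau|m^\circ|/2})\lesssim c_1 .$$

Choose $c_1$ so that this divergence is at most $1/2$. The total variation distance is then at most $1/2$. As in Assouad's lemma (Tsybakov, 2009, Chap. 2), under the uniform prior any estimator $\hat\omega$ errs in each coordinate with probability at least $1/4$. The loss $\sum_la_l^21\{\hat\omega_l\ne\omega_l\}$ is bounded by $\sum_la_l^2$ and has mean at least a quarter of that bound. It thus exceeds $\sum_la_l^2/8$ with probability at least $1/8$.

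By orthogonality over one period, the squared distance between the centered first components of $m_\omega$ and $m_{\omega'}$ is at least a constant times $\sum_la_l^21\{\omega_l\ne\omega_l'\}$. Taking $\hat\omega$ to be the vertex nearest to $\hat\alpha_1$ proves (i).

(ii) Now (A.11) gives $|h^{[q]}|\le2\pi q|m^\circ|$. Consider $m^\circ\pm ah^{[q]}$ with $a^2=c_1\min(1,\tau/n)$. For $c_1$ small, depending on $q$, both belong to $\mathcal M_\theta$ and differ from $m^\circ$ by at most $|m^\circ|/4$. Their divergence is at most $Cq^2na^2/\tau\le1/2$. The squared distance between their first components is of order $a^2$. The preceding argument, with one coordinate, completes the proof. ∎

### A.4. Proof of Theorem 3

*Step 1: reduction to splines.* For $\alpha\in H^d$ with bounded norm, there is a spline $\alpha^K$ of degree $d$ such that

$$\|\alpha^K-\alpha\|\lesssim K^{-d},\qquad \|(\alpha^K-\alpha)^{(r)}\|_\infty\lesssim K^{r+1/2-d}\ \ (r=0,1),\qquad \|\alpha^K\|_{H^d}\lesssim1$$

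(Schumaker, 2007, Chap. 6). Centering preserves these bounds. Let $m^K$ be the resulting index. For large $n$, it satisfies (A3) and (A4) with a smaller constant $\eta$.

We have $\tau\|m^K-m\|_\infty\lesssim(\tau K/n)^{1/2}\to0$. By (A.1), the divergence between the samples under $m$ and $m^K$ is $O(NK^{-2d})=o(1)$. The squared distance between their components is $O(1/N)=O(R_n)$. It therefore suffices to treat $m\in\mathcal S$, where Proposition A.1 applies.

*Step 2: the linear part.* Let $\hat\gamma$ be the coefficient of $D$ in $\hat h$. By (A.3) and (A.9),

$$\hat\gamma^2\lesssim(\tau/n)\|\hat h\|_*^2=O_P(\tau K/n)=o_P(1).$$

Each coordinate of $\tilde b$ is a linear functional of $h$ with norm $O(N^{-1/2})$, again by (A.3). Apply it to $\xi$ and to $\hat h-\xi$. Then (A.9) and Proposition A.1 give

$$\hat\theta-\theta=\tilde b(\hat h)/(1+\hat\gamma)=O_P(N^{-1/2}).$$

*Step 3: two bounds for the components.* Let $\sigma_l=(N\lambda_l+l^{2d})^{-1}$. By (A.3) and (A.8),

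$$\|\tilde h_1\|_{H^d}\lesssim\|h_1^{(d)}\|+|\gamma|+\|\tilde h_1\|\lesssim\|h\|_* .$$

Lemma A.1 therefore yields

$$N\|\delta_j\|^2+\sum_{l\ne0}|c_{jl}|^2/\sigma_l\lesssim\|h\|_*^2. \tag{A.12}$$

For $j\ge3$, this holds with $\delta_j=\tilde h_j$ and $c_{jl}=0$. Since $\sigma_l\le V(L)$ for $1\le l\le L$ and $\sigma_l\le L^{-2d}$ for $l>L$, we obtain

$$\|\tilde h_j\|^2\lesssim R_n\|h\|_*^2. \tag{A.13}$$

We next show that, for every fixed $L$,

$$E\|\Pi_L\tilde\xi_j\|^2\lesssim L^{-2d}+V(L). \tag{A.14}$$

Let $p$ range over an orthonormal basis of the functions with integral zero in the range of $\Pi_L$. By (A.9), (A.12), and the Cauchy–Schwarz inequality,

$$E\|\Pi_L\tilde\xi_j\|^2\le\sum_p\sup_{\|h\|_*\le1}\Big(\int p\tilde h_j\Big)^2\lesssim\frac LN+\sum_{l\ne0}\sigma_l\|\Pi_L\mathbf e(l\alpha_j)\|^2 .$$

The last sum is absent for $j\ge3$, and $L/N\le2V(L)$.

For $j\le2$, take a polynomial of degree less than $d$ and unit norm on a cell of length $1/L$. Its supremum and total variation are $O(L^{1/2})$. Since $|\alpha_j'|\ge\eta$ and $\int|\alpha_j''|\lesssim1$, integration by parts bounds its inner product with $\mathbf e(l\alpha_j)$ by $CL^{1/2}/|l|$. Hence

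$$\|\Pi_L\mathbf e(l\alpha_j)\|^2\lesssim\min(1,L^2/l^2).$$

Frequencies $|l|\le L$ thus contribute $O\{V(L)\}$. For $a\ge1$, let $l_a$ minimize $\lambda_l$ over the window $aL<l\le(a+1)L$. The sequence $\lambda_l^{1/2}$ is even and subadditive, so $\lambda_{|l-l_a|}\le4\lambda_l$ for every other $l$ in the window. Each value of $|l-l_a|$ occurs at most twice, and $\sigma_{l_a}\le L^{-2d}$. Therefore

$$\sum_{aL<l\le(a+1)L}\sigma_l\le L^{-2d}+8V(L).$$

Summing over windows with weights $a^{-2}$ proves (A.14).

*Step 4: the choice of $L$.* In the continuous case, $\hat V=V$. In the discrete case, with probability tending to one, all support points are observed and $\|\hat\theta-\theta\|\le1/\tau$. On that event, each distance in (2) changes by at most $C\min(1,l/\tau)$. Thus, in both cases, $C_0^{-1}V\le\hat V\le C_0V$ for a constant $C_0$.

By monotonicity, $R_n\ge\min\{L^{-2d},V(L)\}$ for every $L$. Taking $L=2\hat L$ gives $\hat L^{-2d}\lesssim R_n$.

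Let $L^+$ be the largest power of two with $V(L^+)\le C_0(L^+)^{-2d}$. It is nonrandom, and $\hat L\le L^+$ on the event above. Hence $(L^+)^{-2d}+V(L^+)\lesssim R_n$.

The ranges of the dyadic projections are nested, and $\|\Pi_L\alpha_j-\alpha_j\|\lesssim L^{-d}$. It follows that

$$\|\hat\alpha_j-\alpha_j\|\le C\hat L^{-d}+\frac{\|\Pi_{L^+}\tilde\xi_j\|+\big\|\widetilde{(\hat h-\xi)}_j\big\|}{|1+\hat\gamma|}.$$

This is $O_P(R_n^{1/2})$ by (A.13), (A.14), and Proposition A.1. All bounds are uniform over the stated class. ∎

### A.5. Proof of Corollary 1

Here $\lambda_l\asymp[\![l\theta]\!]^2+\min(1,l^2/\tau^2)$.

(i) Let $q$ be the least common denominator of $\theta$, with $q=1$ if $k=0$. Then $\lambda_l\asymp1$ unless $q$ divides $l$, in which case $\lambda_l=\min(1,l^2/\tau^2)$. For $L\ge q$, this gives $NV(L)\asymp L+\tau^2$. Both claims follow.

(ii) Bad approximability gives $\lambda_l\gtrsim l^{-2/k}+\min(1,l^2/\tau^2)\gtrsim\tau^{-2/(k+1)}$. By Dirichlet's pigeonhole argument, some $l\le\tau^{k/(k+1)}$ has $[\![l\theta]\!]\lesssim\tau^{-1/(k+1)}$. This proves the first claim.

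For $\epsilon=1/2,1/4,\dots$, let

$$M_\epsilon=\min(L,\epsilon\tau),\qquad \nu(\epsilon)=\#\{1\le l\le M_\epsilon:[\![l\theta]\!]\le\epsilon\}.$$

Then $NV(L)\asymp L+\sum_\epsilon\epsilon^{-2}\nu(\epsilon)$.

Partition the torus into $\epsilon^{-k}$ cubes. One of them contains at least $M_\epsilon\epsilon^k$ of the points $l\theta$ with $0\le l\le M_\epsilon$. Taking differences gives $\nu(\epsilon)\ge M_\epsilon\epsilon^k-1$, for every $\theta$.

If $\theta$ is badly approximable, these points are separated by a multiple of $M_\epsilon^{-1/k}$. Hence $\nu(\epsilon)\lesssim M_\epsilon\epsilon^k$, and $\nu(\epsilon)=0$ when $M_\epsilon\epsilon^k$ is below a positive constant. Changing that constant affects a bounded number of terms, each bounded by a multiple of a retained term or of $L$. Thus

$$NV(L)\asymp L+\sum_{\epsilon\ge\epsilon_0}\epsilon^{k-2}\min(L,\epsilon\tau),\qquad \epsilon_0=\max\{L^{-1/k},\tau^{-1/(k+1)}\}.$$

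Summation gives

$$NV(L)\asymp\begin{cases}L+\tau\log\{1+\min(L,\tau)^2/\tau\},&k=1,\\ L\log\{2+\min(L,\tau/L)\},&k=2,\\ L,&k\ge3.\end{cases}$$

If $V(L)\asymp L^{-2d}$, then $R_n\asymp L^{-2d}$. For the six rows of Table 1, this balance holds with $L$ of order, respectively,

$$N^{\frac1{2d+1}},\quad (n/\log n)^{\frac1{2d}},\quad N^{\frac1{2d+2}},\quad N^{\frac1{2d+1}},\quad (N/\log n)^{\frac1{2d+1}},\quad N^{\frac1{2d+1}} .$$

(iii) The lower bound on $\nu(\epsilon)$ holds for every $\theta$, which proves the first claim. For almost every $\theta$ and every $\delta>0$, the points above are separated by a multiple of $M_\epsilon^{-1/k-\delta}$. The upper bound on $\nu(\epsilon)$ and the cutoff $\epsilon_0$ then change by factors $L^{O(\delta)}$. So does the upper bound on $V(L)$. Since $\delta$ is arbitrary and the chosen $L$ are polynomial in $n$, the second claim follows. ∎
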